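\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=33mm]{geometry}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\sT}{\mathsf T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
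\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[LQ control of well-posed evolutions with memory of the inputs]{Linear quadratic control of well-posed evolutions with memory of the inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acquistapace and Bucci recently solved the finite horizon linear quadratic problem for parabolic-like equations with an unbounded control operator and a square integrable memory of the inputs. We obtain a feedback law and a differential Riccati equation for time-invariant systems whose output merely satisfies an exponentially weighted $L^2$ estimate. As in their work, there is no terminal cost. The semigroup need not be analytic, the observation may be unbounded, and the memory is given by a bounded operator on $H^1$ histories. The quadratic term of the equation is a high frequency limit. It contains a weight which tends to the identity in the known case and cannot be omitted in general. Among the bounded, non-negative solutions that are weakly Lipschitz on regular states, the optimal cost operator is the greatest one, and the only one whose feedback law is solvable. If the transfer function decays like a power, it is the only solution in that class. For the heat equation with Dirichlet control and $L^2$ observation, the assumptions allow fractional derivatives of the input up to the sharp order $1/4$, and uniqueness is unconditional below that order.
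\end{abstract}

\maketitle

\section{Introduction and main result}

In the linear quadratic (LQ) problem on a bounded time interval, the existence of a minimizer is elementary. The real task is its synthesis: the optimal control should be generated by a feedback law, and the operator in that law should be characterized by a differential Riccati equation. For partial differential equations with boundary control this has been achieved class by class, by exploiting a regularizing effect of the dynamics or restrictions on the observation; see \cite{LT,PS,ABu}.

Memory in the actuator leads to new classes. A model problem, in a smooth bounded domain $\Omega\subset\R^d$, is
\begin{equation}\label{e:heat}
\begin{cases}
w_t=\Delta w & \text{in } (0,T)\times\Omega,\\
w=u+k*u & \text{on } (0,T)\times\partial\Omega,\\
w(0)=w_0 & \text{in }\Omega,
\end{cases}
\end{equation}
with the cost $\int_0^T(\|w\|_{L^2(\Omega)}^2+\|u\|_{L^2(\partial\Omega)}^2)\,dt$. Its abstract form is
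\begin{equation}\label{e:AB}
w'=Aw+Bu+\int_0^t k(t-\sigma)Bu(\sigma)\,d\sigma ,
\end{equation}
where the control operator $B$ is unbounded.

Delays in the control were treated by Ichikawa \cite{I}, and causal feedback for Volterra equations by Pritchard and You \cite{PY}. A Riccati system for integro-differential equations in $\R^d$ was found by Pandolfi \cite{Pa}. Acquistapace and Bucci developed the Hilbert space theory with bounded $B$, first for memory of the state \cite{AB1} and then for memory of the inputs \cite{AB2}. Their paper \cite{AB3} is the closest to ours. Its main theorem gives the feedback formula and a uniquely solvable system of three Riccati-type equations for \eqref{e:AB}. It assumes that the semigroup is analytic, that $(\lambda_0-A)^{-\gamma}B$ is bounded for some $\gamma<1$, that $k$ is square integrable and commutes with the semigroup, and that the observation is bounded.

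These hypotheses make the input-to-output map a convolution with an integrable kernel. They leave out
\begin{itemize}
\item point delays and fractional derivatives of the input;
\item non-analytic dynamics and unbounded observations;
\item every \emph{critical} problem, by which we mean one whose transfer function is bounded but does not tend to zero at infinity.
\end{itemize}
The last item is the serious one, since no regularization is left to exploit. It occurs in \eqref{e:heat} when $k*u$ is the derivative of order $1/4$ of $u$.

On the \emph{infinite} horizon, critical problems belong to the theory of well-posed linear systems. Staffans \cite{S97} and M.~and G.~Weiss \cite{WW} used spectral factorization and found, under regularity assumptions, that the algebraic Riccati equation needs a corrected weight. General forms of the equation are due to Mikkola \cite{M} and to Opmeer and Staffans \cite{OS}; see \cite{HR} for recent developments. In all these works the cost operator is constant in time. We know of no differential Riccati equation for general well-posed systems on a finite horizon, even in the absence of memory.

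In this paper we derive such an equation, together with the feedback law. We consider time-invariant systems with memory of the inputs whose output obeys the $L^2$ estimate A3 below, and a cost without terminal term. The argument has four steps:
\begin{itemize}
\item[-] the optimal cost is expressed through a chain of orthogonal projections indexed by the horizon;
\item[-] time invariance forces this chain to obey a linear differential equation with a bounded coefficient $S$;
\item[-] estimates for the system and for its adjoint identify $S$ as a high frequency limit of explicit projections, which gives the Riccati equation;
\item[-] a uniform estimate extends the completion of squares to all $L^2$ controls, which gives the feedback law and leads to the uniqueness statements.
\end{itemize}
The second step adapts the triangular model of Liv\v sic and Brodski\u\i\ \cite{Br}, and is related to Kailath's Chandrasekhar-type equations \cite{K}. The idea of treating finite sections of a rough convolution operator by a canonical system comes from Bessonov \cite{Be}. The third step is the main new point. Exponential states are a standard tool for well-posed systems \cite{S05}, and the use of the free response as a state is in the spirit of \cite{PY}.

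\subsection{Setup}
Let $\cH,U,Y$ be separable complex Hilbert spaces and let $\R_-=(-\infty,0]$. For $\theta\colon\R\to U$ we write $\theta_t(\sigma)=\theta(t+\sigma)$, $\sigma\le0$. We study the system
\begin{equation}\label{e:system}
w'(t)=Aw(t)+\cB\theta_t,\qquad y(t)=\cC X(t),\qquad X(t):=(w(t),\theta_t).
\end{equation}
The input $\theta$ consists of a given history $\eta$ followed by the control $u$. The state space is $\cX=\cH\times L^2(\R_-;U)$. Set
\[
\cD=\{(w,\eta)\in\cH\times H^1(\R_-;U):Aw+\cB\eta\in\cH\},\qquad
\cA(w,\eta)=(Aw+\cB\eta,\eta'),
\]
and give $\cD$ the graph norm of $\cA$. A \emph{smooth solution} of \eqref{e:system} is one of the form
\begin{equation}\label{e:smooth}
w(t)=e^{tA}x+\int_0^\infty e^{rA}\cB\theta_{t-r}\,dr,\qquad
\theta\in C_c^\infty(\R;U),\quad x\in\bigcap_n D(A^n),
\end{equation}
for $t\ge 0$. Its \emph{data} are $X(0)$ and $u=\theta|_{(0,\infty)}$. Smooth solutions take values in $\cD$ (Lemma~\ref{l:smooth}). We denote by $L^2_\omega$ the space with norm $\|f\|_\omega=\|e^{-\omega\cdot}f\|_{L^2(0,\infty)}$.

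\begin{assumptions}[Abstract setup]\label{a:main}
\leavevmode
\begin{itemize}
\item[A1.] $A$ generates a strongly continuous semigroup on $\cH$.
\item[A2.] $\cB\in\cL(H^1(\R_-;U),[D(A^*)]')$ and $\cC\in\cL(\cD,Y)$.
\item[A3.] There are $M>0$ and $\omega\ge0$, with $\omega$ greater than the growth bound of the semigroup, such that all smooth solutions satisfy
\[
\|y\|_\omega\le M\big(\|X(0)\|_{\cX}+\|u\|_\omega\big).
\]
\end{itemize}
\end{assumptions}

The data of smooth solutions are dense in $\cX\times L^2_\omega$. Hence A3 defines bounded operators $\Psi\colon\cX\to L^2_\omega$ and $F\colon L^2_\omega\to L^2_\omega$ such that $y=\Psi X(0)+Fu$. Fix $T>0$. Given an initial time $s\in[0,T)$, a state $X_0\in\cX$ and a control $u\in L^2(s,T;U)$, extended by zero, the output and the cost are
\begin{equation}\label{e:cost}
y(t)=(\Psi X_0)(t-s)+(Fu)(t),\qquad
J_s(u,X_0)=\int_s^T\big(\|y(t)\|_Y^2+\|u(t)\|_U^2\big)\,dt .
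\end{equation}
Smooth solutions starting at time $s$ are defined by translation.

\begin{problem}[The optimal control problem]\label{p:problem}
For given $s\in[0,T)$ and $X_0\in\cX$, minimize $J_s(\cdot,X_0)$ over $L^2(s,T;U)$.
\end{problem}

\subsection{Main results}
For $\re\lambda>\omega$ and $v\in U$ we introduce the exponential state and the transfer function
\begin{equation}\label{e:D}
D_\lambda v=\big((\lambda-A)^{-1}\cB(e^{\lambda\cdot}v),\,e^{\lambda\cdot}v\big),\qquad
G(\lambda)=\cC D_\lambda .
\end{equation}
Thus $D_\lambda v$ is the only $X=(w,\eta)\in\cD$ with $\cA X=\lambda X$ and $\eta(0)=v$. Throughout, $z$ is a \emph{real} parameter with $z\ge2\omega+1$, and $D_z^*$ is the adjoint of $D_z\in\cL(U,\cX)$. For non-negative operators $Q(t)\in\cL(\cX)$ and $X=(w,\eta)\in\cD$, set
\begin{equation}\label{e:RN}
\begin{split}
R_z^Q(t)&=I+G(z)^*G(z)+2zD_z^*Q(t)D_z,\\
N_z^Q(t)X&=\eta(0)+G(z)^*\cC X+zD_z^*Q(t)X .
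\end{split}
\end{equation}
The Riccati equation of Problem~\ref{p:problem} is
\begin{equation}\label{e:DRE}
\begin{split}
\frac{d}{dt}(Q(t)X,X)+2\re(Q(t)X,\cA X)&+\|\cC X\|^2+\|\eta(0)\|^2\\
&=\lim_{z\to+\infty}\big\|R_z^Q(t)^{-1/2}N_z^Q(t)X\big\|^2 .
\end{split}
\end{equation}

\begin{definition}\label{d:solution}
A \emph{solution} of \eqref{e:DRE} is a bounded function $Q\colon[0,T]\to\cL(\cX)$, with $Q(t)=Q(t)^*\ge0$ and $Q(T)=0$, that has the following property. For each $X\in\cD$ the function $(Q(\cdot)X,X)$ is Lipschitz continuous, the limit in \eqref{e:DRE} exists in $L^1(0,T)$, and the equality holds almost everywhere.
\end{definition}

The feedback law attached to a solution $Q$ is
\begin{equation}\label{e:feedback}
u(t)=-\lim_{z\to+\infty}\big[G(z)^*y(t)+zD_z^*Q(t)X(t)\big]\qquad\text{in }L^2(s,T;U).
\end{equation}
For an $L^2$ control, $w(t)$ need not belong to $\cH$. We show in Lemma~\ref{l:max} that the map $(X_0,u)\mapsto D_z^*Q(\cdot)X(\cdot)$ extends continuously from smooth solutions to all data, and \eqref{e:feedback} refers to this extension.

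\begin{theorem}[Main results]\label{t:main}
Under Assumptions~\ref{a:main}, the following statements hold for Problem~\ref{p:problem}.
\begin{enumerate}
\item[\textbf{S1.}] For all $s\in[0,T)$ and $X_0\in\cX$ there is a unique optimal control $\hat u\in L^2(s,T;U)$.

\item[\textbf{S2.}] The optimal cost equals $(P(s)X_0,X_0)$, where $P(s)\in\cL(\cX)$ is self-adjoint and non-negative. Setting $P(T)=0$, we have
\[
0\le\big((P(s)-P(t))X,X\big)\le c\,(t-s)\|X\|_{\cD}^2,\qquad 0\le s\le t\le T,\quad X\in\cD .
\]

\item[\textbf{S3.}] For all $s$ and $X_0$, a control $u\in L^2(s,T;U)$ is optimal if and only if it satisfies \eqref{e:feedback} with $Q=P$.

\item[\textbf{S4.}] $P$ is a solution of \eqref{e:DRE}.

\item[\textbf{S5.}] Let $Q$ be any solution of \eqref{e:DRE}.
\begin{itemize}
\item[(a)] $Q(t)\le P(t)$ for all $t$.
\item[(b)] $Q=P$ if and only if, for all $s$ and $X_0$, some $u\in L^2(s,T;U)$ satisfies \eqref{e:feedback}.
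\item[(c)] $Q=P$ whenever there are $c,\delta>0$ such that
\begin{equation}\label{e:decay}
\|G(\lambda)\|\le c|\lambda|^{-\delta},\qquad\re\lambda>\omega .
\end{equation}
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{remark}
The hypotheses of \cite{AB3} imply Assumptions~\ref{a:main} and \eqref{e:decay}. In that case the weight $R_z^P$ tends to $I$, the optimal pair is continuous, and \eqref{e:feedback} and \eqref{e:DRE} reduce to the formula and the system of \cite{AB3}; see Proposition~\ref{p:parabolic}. Statement S5(c) requires no a priori bound on the gain of the competing solution.
\end{remark}

\begin{remark}
Continuity of $\hat u$ cannot be part of S1 in general. If $\cC(w,\eta)=\eta(0)+\eta(-T)$ and $s=0$, then $\hat u(t)=-\eta(t-T)/2$. When \eqref{e:decay} fails, we do not know whether \eqref{e:DRE} can have solutions other than $P$. In that case $P$ is singled out by (a) or by (b).
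\end{remark}

\subsection{An outline of the paper}
Section~\ref{s:prelim} collects the properties of $\Psi$, $F$ and $D_z$. Section~\ref{s:cost} proves S1 and S2 and computes the high frequency limit. Section~\ref{s:riccati} proves S4, S3 and S5. Section~\ref{s:examples} treats the parabolic-like case, the model \eqref{e:heat} up to its critical order, and well-posed systems with delays. Two abstract lemmas are placed in the Appendix.

Scalar products are linear in the first argument. For a Hermitian form we write $\fq[f]=\fq[f,f]$. Constants $c$ may depend on the system and on $T$, but not on $z$.

\section{Prerequisite results on solutions and outputs}\label{s:prelim}

The first lemma uses only A1 and A2.

\begin{lemma}\label{l:smooth}
\leavevmode
\begin{enumerate}
\item[(i)] A smooth solution satisfies $X\in C^\infty([0,\infty);\cD)$, $X'=\cA X$ and $\|X(t)\|_{\cD}=O(e^{\omega t})$. Its derivative and its left translates are smooth solutions.
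\item[(ii)] The data of smooth solutions are dense in $\cX\times L^2_\omega$. They are also dense in the space of pairs $((w,\eta),u)\in\cD\times H^1(0,\infty;U)$ with $u(0)=\eta(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $t\mapsto\cB\theta_t$ is smooth with values in $[D(A^*)]'$. It vanishes near $-\infty$ and is bounded together with each derivative. So $w$ is a smooth solution of \eqref{e:system} in that space, and all its derivatives are $O(e^{\omega t})$. The identity $w=(z-A)^{-1}(zw-w'+\cB\theta_t)$ gives the same in $\cH$. The remaining claims are read from \eqref{e:system} and \eqref{e:smooth}.

(ii) For the first claim, choose $\theta$ close to the given history and control, and then adjust $w(0)$ by means of $x$. For the second, note that
\[
(w,\eta)\mapsto\big(w-(z-A)^{-1}\cB\eta,\ \eta\big)
\]
is an isomorphism of $\cD$ onto $D(A)\times H^1(\R_-;U)$. Approximate the concatenation of $\eta$ and $u$ in $H^1(\R;U)$ by $\theta$. Then adjust the $D(A)$-component by means of $x$, which ranges over a dense subspace of $D(A)$.
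\end{proof}

In particular $\cD$ is a separable Hilbert space, dense in $\cX$. We denote the Laplace transform of $f$ by $\mathfrak Lf$.

\begin{lemma}\label{l:output}
\leavevmode
\begin{enumerate}
\item[(i)] For $\re\lambda>\omega$ we have $\mathfrak L(Fu)(\lambda)=G(\lambda)\mathfrak Lu(\lambda)$ and $\|G(\lambda)\|\le M$. The operator $F$ commutes with right shifts. It is therefore causal and extends to $L^2_{\rm loc}$.
\item[(ii)] Let $X=(w,\eta)\in\cD$, $u\in H^1_{\rm loc}([0,\infty);U)$ and $u(0)=\eta(0)$. Then $y=\Psi X+Fu$ belongs to $H^1_{\rm loc}$, with $y(0)=\cC X$ and $y'=\Psi\cA X+Fu'$.
\item[(iii)] For $v\in U$ we have $\Psi D_zv+F(e^{z\cdot}v)=e^{z\cdot}G(z)v$, and
\begin{equation}\label{e:PsiD}
\mathfrak L(\Psi D_zv)(\lambda)=\frac{G(z)-G(\lambda)}{\lambda-z}\,v,\qquad
\|\Psi D_zv\|_\omega\le2Mz^{-1/2}\|v\| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\theta=u\in C_c^\infty((0,\infty);U)$ and $x=0$, so that $X(0)=0$. Then $\cA\mathfrak LX(\lambda)=\lambda\mathfrak LX(\lambda)$, whence $\mathfrak LX(\lambda)=D_\lambda\mathfrak Lu(\lambda)$. Applying $\cC$ and using density gives the formula, and with it the shift invariance. To bound $G$, insert $u(t)=e^{(2\omega-\bar\lambda)t}v$ in
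\[
\|G(\lambda)\mathfrak Lu(\lambda)\|\le(2\re\lambda-2\omega)^{-1/2}M\|u\|_\omega .
\]

(ii) For smooth solutions this follows from Lemma~\ref{l:smooth}(i). By causality we may assume $u\in H^1(0,\infty;U)$, and Lemma~\ref{l:smooth}(ii) concludes.

(iii) Apply (ii) to $X=D_zv$. With $u=e^{z\cdot}v$ we obtain $y'=zy$ and $y(0)=G(z)v$, which is the first claim. With any $u\in H^1(0,\infty;U)$ such that $u(0)=v$, and with $\psi=\Psi D_zv$, we obtain
\[
\lambda\big(\mathfrak L\psi+G(\lambda)\mathfrak Lu\big)-G(z)v=z\mathfrak L\psi+G(\lambda)(\lambda\mathfrak Lu-v).
\]
This is the formula in \eqref{e:PsiD}. Plancherel's theorem on the lines $\re\lambda=a$, with $a\downarrow\omega$, gives $\|\psi\|_\omega^2\le2M^2\|v\|^2/(z-\omega)$.
\end{proof}

We shall follow non-smooth trajectories through their free responses. Let
\[
\Psi_tX=(\Psi X)(\cdot-t)|_{(t,T)},\qquad\cF_t=\overline{\Ran\Psi_t}\subset L^2(t,T;Y).
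\]
Given $f\in\cF_s$ and $u\in L^2(s,T;U)$, the \emph{free response at time} $t\in[s,T]$ is
\begin{equation}\label{e:free}
f_t=\big(f+F(1_{(s,t)}u)\big)\big|_{(t,T)},\qquad\text{so that}\quad\|f_t\|\le\|f\|+c\|u\| .
\end{equation}
For data $(X_0,u)$ we take $f=\Psi_sX_0$. For a smooth solution, writing the output on $(t,T)$ with initial times $s$ and $t$ shows that $f_t=\Psi_tX(t)$. By density, $f_t\in\cF_t$ in all cases. In particular, restriction maps $\cF_s$ into $\cF_t$.

\section{The optimal cost operator. Proof of statements S1. and S2.}\label{s:cost}

\subsection{The optimality condition}
Let $Z=U\times Y$ and $0\le\tau\le T$. We regard $L^2(0,\tau;Z)$ as a subspace of $L^2(0,T;Z)$, and write $F_\tau$ for the operator induced by $F$ on $(0,\tau)$. Put
\[
\cG_\tau=\{(u,F_\tau u):u\in L^2(0,\tau;U)\},\qquad\cO_\tau=L^2(0,\tau;Z)\ominus\cG_\tau ,
\]
and let $\Pi_\tau$ be the orthogonal projection of $L^2(0,T;Z)$ onto $\cO_\tau$.

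Let $\tau=T-s$. After a translation in time, Problem~\ref{p:problem} asks for the element of least norm in the closed affine subspace $(0,\Psi X_0)+\cG_\tau$ of $L^2(0,\tau;Z)$. This element is $\Pi_\tau(0,\Psi X_0)$. This proves S1, and shows that the optimal cost is represented by
\begin{equation}\label{e:P}
(P(T-\tau)X,X_1)=\big(\Pi_\tau(0,\Psi X),\Pi_\tau(0,\Psi X_1)\big).
\end{equation}

Let $\sT_h$ be the right shift on $L^2(0,T;Z)$, truncated at $T$. Causality and shift invariance of $F$ give, respectively,
\begin{equation}\label{e:chain}
\cO_\tau\subset\cO_{\tau+h},\qquad\sT_h\cG_\tau\subset\cG_{\tau+h}\qquad(h\ge0,\ \tau+h\le T).
\end{equation}

\subsection{A canonical system}
Let $\iota\colon Z\to L^2(0,T;Z)$ be the embedding of the constants, so that $\iota^*\zeta=\int_0^T\zeta$. The next result depends only on \eqref{e:chain}. This will allow us to apply it to the adjoint system too.

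\begin{proposition}\label{p:canonical}
Let $L^2(0,\tau;Z)=\cG_\tau\oplus\cO_\tau$, $0\le\tau\le T$, be any orthogonal decompositions satisfying \eqref{e:chain}, and let $\Pi_\tau$ be the projection onto $\cO_\tau$. There is a strongly measurable $S\colon(0,T)\to\cL(Z)$, with $0\le S\le I$, such that $\iota^*\Pi_\tau\iota=\int_0^\tau S(r)\,dr$. For $\zeta\in H^1(0,T;Z)$ the vector
\[
W_\tau\zeta:=\zeta(0)+\iota^*\Pi_\tau\zeta'
\]
satisfies
\begin{align}
\|W_\tau\zeta\|^2&=\|\zeta(0)\|^2+2\re(\Pi_\tau\zeta,\Pi_\tau\zeta'),\label{e:W1}\\
\|\Pi_\tau\zeta\|^2&=\int_0^\tau(S(r)W_r\zeta,W_r\zeta)\,dr,\qquad
\iota^*\Pi_\tau\zeta=\int_0^\tau S(r)W_r\zeta\,dr.\label{e:W2}
\end{align}
\end{proposition}

\begin{proof}
\textbf{1.} The function $\Sigma(\tau)=\iota^*\Pi_\tau\iota$ is non-decreasing. For $a\in Z$,
\[
\tau\|a\|^2-(\Sigma(\tau)a,a)=\max_{g\in\cG_\tau}\big\{2\re(\iota^*g,a)-\|g\|^2\big\}.
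\]
The right side is non-decreasing too, because $\sT_h\colon\cG_\tau\to\cG_{\tau+h}$ preserves norms and integrals. Thus
\begin{equation}\label{e:Sigma}
0\le\Sigma(\tau+h)-\Sigma(\tau)\le hI .
\end{equation}
Since $Z$ is separable, $\Sigma$ is strongly differentiable almost everywhere and is the strong integral of its derivative $S$.

\smallskip
\textbf{2.} The spaces $\cM_\tau=\ker\Pi_\tau=\cG_\tau\oplus L^2(\tau,T;Z)$ decrease with $\tau$, and $\sT_h\cM_\tau\subset\cM_{\tau+h}$. Each $\cM_\tau$ is invariant under every $\sT_r$. This is obvious for $r>\tau$, and for $r\le\tau$ we have $\sT_r\cM_\tau\subset\sT_r\cM_{\tau-r}\subset\cM_\tau$. The integration operator $\cV\zeta(t)=\int_0^t\zeta$ satisfies
\[
\cV=\int_0^T\sT_r\,dr,\qquad\cV+\cV^*=\iota\iota^* .
\]
Hence $\cV\cM_\tau\subset\cM_\tau$ and $\cV^*\cO_\tau\subset\cO_\tau$.

Write $\zeta=\iota\zeta(0)+\cV\zeta'$ and $\rho=\Pi_\tau\zeta'$. Since $\cV(\zeta'-\rho)\in\cM_\tau$ is orthogonal to $\rho$,
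\[
2\re(\zeta,\rho)=2\re(\zeta(0),\iota^*\rho)+2\re(\cV\rho,\rho)=2\re(\zeta(0),\iota^*\rho)+\|\iota^*\rho\|^2 .
\]
This is \eqref{e:W1}.

\smallskip
\textbf{3.} Let $\Delta=\Pi_{\tau+h}-\Pi_\tau$, which is an orthogonal projection. By step 2,
\[
\Delta\cV(I-\Pi_{\tau+h})=0,\qquad\Delta\cV\Pi_\tau=\Delta(\iota\iota^*-\cV^*)\Pi_\tau=\Delta\iota\iota^*\Pi_\tau .
\]
Consequently
\[
\Delta\zeta=\Delta\iota W_\tau\zeta+\Delta\cV\Delta\zeta' .
\]
For $r\ge h$ the shift $\sT_r$ maps $\Ran\Delta\subset\cM_\tau$ into $\cM_{\tau+h}\subset\ker\Delta$. So $\|\Delta\cV\Delta\|\le h$. Also $\|\Delta\iota\|\le h^{1/2}$ by \eqref{e:Sigma}, and $\|W_\tau\zeta\|\le c\|\zeta\|_{H^1}$. Therefore, uniformly in $\tau$,
\begin{align*}
\|\Pi_{\tau+h}\zeta\|^2-\|\Pi_\tau\zeta\|^2&=\big([\Sigma(\tau+h)-\Sigma(\tau)]W_\tau\zeta,W_\tau\zeta\big)+O(h^{3/2}),\\
\iota^*\Pi_{\tau+h}\zeta-\iota^*\Pi_\tau\zeta&=[\Sigma(\tau+h)-\Sigma(\tau)]W_\tau\zeta+O(h^{3/2}).
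\end{align*}
The two functions on the left of \eqref{e:W2} are thus Lipschitz, and they vanish at $0$. Dividing by $h$ at a point of strong differentiability of $\Sigma$ identifies their derivatives.
\end{proof}

We return to the control problem. For $X=(w,\eta)\in\cD$ choose $u\in H^1(0,T;U)$ with $u(0)=\eta(0)$, and set $\zeta=(u,\Psi X+Fu)$. By Lemma~\ref{l:output}(ii), $\zeta\in H^1$, and
\[
\Pi_\tau\zeta=\Pi_\tau(0,\Psi X),\qquad\Pi_\tau\zeta'=\Pi_\tau(0,\Psi\cA X).
\]
Hence
\[
\cW(\tau)X:=W_\tau\zeta=(\eta(0),\cC X)+\iota^*\Pi_\tau(0,\Psi\cA X)
\]
does not depend on $u$, and $\cW(\tau)$ is bounded in $\cL(\cD,Z)$ uniformly in $\tau$. With $t=T-\tau$, formulas \eqref{e:W1} and \eqref{e:W2} become
\begin{align}
\|\cW(\tau)X\|^2&=\|\eta(0)\|^2+\|\cC X\|^2+2\re(P(t)X,\cA X),\label{e:cW1}\\
(P(t)X,X)&=\int_0^\tau\big(S(r)\cW(r)X,\cW(r)X\big)\,dr.\label{e:cW2}
\end{align}
The second identity completes the proof of S2.

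\subsection{The high frequency limit}
Set $\Phi_z(\tau)=\cW(\tau)D_z\in\cL(U,Z)$. By \eqref{e:cW1},
\begin{equation}\label{e:PhiR}
\Phi_z(\tau)^*\Phi_z(\tau)=R_z^P(T-\tau)\ge I .
\end{equation}
So $\Ran\Phi_z(\tau)$ is closed. Let $\pi_z(\tau)$ be the orthogonal projection of $Z$ onto it.

\begin{proposition}\label{p:limit}
For every $\phi\in L^2(0,T;Z)$ we have $\pi_z\phi\to(I-S)\phi$ in $L^2(0,T;Z)$ as $z\to+\infty$. In particular, $S(\tau)$ is an orthogonal projection for almost every $\tau$.
\end{proposition}

\begin{proof}
\textbf{1.} For $a\in Z$ let $\Theta_z(\tau)a=W_\tau(e^{z\cdot}a)=a+z\iota^*\Pi_\tau(e^{z\cdot}a)$. Proposition~\ref{p:canonical} gives
\begin{equation}\label{e:Theta}
\Theta_z'=zS\Theta_z,\quad\Theta_z(0)=I,\qquad
\|\Theta_z(\tau)a\|^2=\|a\|^2+2z\|\Pi_\tau(e^{z\cdot}a)\|^2 .
\end{equation}
Here and below, differential equations are meant in strong integral form. The operator $\Theta_z(\tau)$ is invertible, since the equation can be solved uniquely backwards. By Lemma~\ref{l:output}(iii),
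\[
\Phi_z(\tau)v=\Theta_z(\tau)(v,G(z)v).
\]
Moreover $\|\Phi_z(\tau)\|\le c$, by \eqref{e:PhiR}, \eqref{e:P}, \eqref{e:PsiD} and the bound on $G$.

\smallskip
\textbf{2.} Let $\tilde\cO_\tau$ and $\tilde\cG_\tau$ be the images of $\cG_\tau$ and $\cO_\tau$, in this order, under the reflection $\zeta\mapsto\zeta(\tau-\cdot)$ of $L^2(0,\tau;Z)$. These spaces again satisfy \eqref{e:chain}, with the roles of the two inclusions exchanged. Since reflection fixes the constants, their coefficient in Proposition~\ref{p:canonical} is $I-S$. Let $\tilde\Theta_z$ be the corresponding function, and put
\[
\tilde\Phi_z(\tau)q=\tilde\Theta_z(\tau)(-G(z)^*q,q),\qquad q\in Y .
\]
Then $\tilde\Phi_z'=z(I-S)\tilde\Phi_z$, and $\tilde\Phi_z^*\tilde\Phi_z\ge I$ by the analogue of \eqref{e:Theta}.

To obtain an upper bound, let $a=(-G(z)^*q,q)$ and $g=(u,F_\tau u)\in\cG_\tau$, with $u$ extended by zero. Since $\mathfrak L(Fu)(z)=G(z)\mathfrak Lu(z)$,
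\[
\big(g,e^{z(\tau-\cdot)}a\big)=\int_0^\tau e^{z(\tau-r)}\big(Fu-G(z)u,q\big)\,dr
=-\int_\tau^\infty e^{z(\tau-r)}(Fu,q)\,dr .
\]
The modulus of the last integral is at most $cz^{-1/2}\|g\|\|q\|$. So the projection of $e^{z\cdot}a$ onto $\tilde\cO_\tau$ has norm at most $cz^{-1/2}\|q\|$. The analogue of \eqref{e:Theta} now gives $\|\tilde\Phi_z(\tau)\|\le c$.

\smallskip
\textbf{3.} Differentiating $(\Theta_za,\tilde\Theta_za_1)$ shows that $\tilde\Theta_z(\tau)^*\Theta_z(\tau)=e^{z\tau}I$. The vectors $(-G(z)^*q,q)$ form the orthogonal complement of the graph of $G(z)$. Hence $\Ran\tilde\Phi_z(\tau)$ is exactly the orthogonal complement of $\Ran\Phi_z(\tau)$. The lower bounds for $\Phi_z$ and $\tilde\Phi_z$ then imply
\[
\|\pi_z(\tau)a\|\le\|\Phi_z(\tau)^*a\|,\qquad\|(I-\pi_z(\tau))a\|\le\|\tilde\Phi_z(\tau)^*a\| .
\]
Apply Lemma~\ref{l:weak} to $(\Phi_z,S)$ and to $(\tilde\Phi_z,I-S)$. It follows that both terms on the right of
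\[
\pi_z\phi-(I-S)\phi=\pi_zS\phi-(I-\pi_z)(I-S)\phi
\]
tend to zero in $L^2(0,T;Z)$. Finally, a strong limit of orthogonal projections is an orthogonal projection. Thus $S^2=S$ as multiplication operators, and hence almost everywhere.
\end{proof}

\section{The Riccati equation and the feedback law. Proofs of the statements S3.--S5.}\label{s:riccati}

If $(Q(\cdot)X,X)$ is Lipschitz for all $X\in\cD$, we denote the left side of \eqref{e:DRE} by $\cE_t^Q[X]$. By Lemma~\ref{l:forms}, for almost every $t$ this is a Hermitian form on $\cD$, bounded uniformly in $t$.

\subsection{Existence}
Let $X\in\cD$ and $\tau=T-t$. From \eqref{e:cW1}, \eqref{e:cW2} and $S^2=S$ we get
\[
\cE_t^P[X]=\|(I-S(\tau))\cW(\tau)X\|^2 .
\]
Polarize \eqref{e:cW1} and use $\cA D_z=zD_z$. This gives
\[
\Phi_z(\tau)^*\cW(\tau)X=N_z^P(t)X+D_z^*P(t)\cA X .
\]
The last term is $O(z^{-1/2})$ uniformly in $t$, by \eqref{e:P} and \eqref{e:PsiD}. Since $\pi_z=\Phi_z(\Phi_z^*\Phi_z)^{-1}\Phi_z^*$, identity \eqref{e:PhiR} yields
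\[
\|R_z^P(t)^{-1/2}N_z^P(t)X\|=\|\pi_z(\tau)\cW(\tau)X\|+O(z^{-1/2}).
\]
By Proposition~\ref{p:limit}, the square of this function tends to $\cE^P_t[X]$ in $L^1(0,T)$. This proves S4.

\subsection{The closed loop}
From now on $Q$ is any solution of \eqref{e:DRE}. The equation shows that $\cE_t^Q\ge0$ for almost every $t$. Along a smooth solution starting at time $s$, Lemma~\ref{l:forms} gives, for $s\le a\le b\le T$,
\begin{equation}\label{e:energy}
\int_a^b\cE_t^Q[X(t)]\,dt=\int_a^b\big(\|u\|^2+\|y\|^2\big)\,dt+\Big[(Q(t)X(t),X(t))\Big]_{t=a}^{t=b}.
\end{equation}

\begin{lemma}\label{l:max}
We have $Q\le P$ and $I\le R_z^Q(t)\le cI$. There are non-negative forms $\fq_t$ on $\cF_t$, of norm at most one, such that $(Q(t)X,X_1)=\fq_t[\Psi_tX,\Psi_tX_1]$. The formula
\begin{equation}\label{e:extension}
(D_z^*Q(t)X(t),v):=\fq_t[f_t,\Psi_tD_zv],\qquad v\in U,
\end{equation}
extends the left side from smooth solutions to all data, and
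\begin{equation}\label{e:ext-bound}
\|D_z^*Q(t)X(t)\|\le cz^{-1/2}\big(\|X_0\|+\|u\|\big),\qquad s\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{e:energy} on $[s,T]$ gives $(Q(s)X_0,X_0)\le J_s(u,X_0)$, first for smooth solutions and then for all data. So $Q\le P$. Since $(P(t)X,X)\le J_t(0,X)=\|\Psi_tX\|^2$, the forms $\fq_t$ are well defined. The other claims follow from \eqref{e:PsiD} and \eqref{e:free}.
\end{proof}

For arbitrary data we may now define
\[
n_z^Q(t)=u(t)+G(z)^*y(t)+zD_z^*Q(t)X(t).
\]

\begin{proposition}[Completion of squares]\label{p:squares}
For all $X_0\in\cX$ and $u\in L^2(s,T;U)$,
\begin{equation}\label{e:squares}
J_s(u,X_0)=(Q(s)X_0,X_0)+\lim_{z\to+\infty}\int_s^T\big\|R_z^Q(t)^{-1/2}n_z^Q(t)\big\|^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
We drop the superscript $Q$ and let $z\to+\infty$ along an arbitrary sequence.

\smallskip
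\textbf{1.} Put $K_z(t)=R_z(t)^{-1/2}N_z(t)$. By \eqref{e:DRE} and the uniform boundedness principle, $\|K_z(\cdot)X\|_{L^2(0,T;U)}\le c_Q\|X\|_{\cD}$. For a curve $X(\cdot)\in C^1([s,T];\cD)$ we write $X(t)=X(s)+\int_s^tX'$ and use Minkowski's inequality to get
\[
\|K_z(\cdot)X(\cdot)\|_{L^2(s,T;U)}\le c_Q\Big(\|X(s)\|_{\cD}+\int_s^T\|X'(r)\|_{\cD}\,dr\Big).
\]
If $X(\cdot)$ is a polynomial with coefficients in $\cD$, the polarized form of \eqref{e:DRE} gives
\[
\int_s^T\|K_z(t)X(t)\|^2\,dt\longrightarrow\int_s^T\cE_t[X(t)]\,dt .
\]
By density this holds for all $C^1$ curves. Together with \eqref{e:energy}, it proves \eqref{e:squares} for smooth solutions.

\smallskip
\textbf{2.} To pass to all data, it suffices to prove for smooth solutions that
\begin{equation}\label{e:uniform}
\|n_z\|_{L^2(s,T;U)}\le c\big(\|X_0\|+\|u\|\big).
\end{equation}
Let $\varphi(t)=D_z^*Q(t)X(t)$ and $v\in U$. By the definition of $\cE_t$ and $\cA D_z=zD_z$,
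\begin{equation}\label{e:ode}
\frac{d}{dt}(\varphi,v)+z(\varphi,v)=\cE_t[X(t),D_zv]-(u+G(z)^*y,v).
\end{equation}
With $\beta(r)=(Q(r)D_zv,D_zv)\ge0$ we have $\cE_r[D_zv]=\beta'(r)+(R_z(r)v,v)$. An integration by parts and Lemma~\ref{l:max} give
\[
z\int_s^te^{-z(t-r)}\cE_r[D_zv]\,dr\le z\beta(t)+c\|v\|^2\le c\|v\|^2 .
\]
Solve \eqref{e:ode}, apply the Cauchy--Schwarz inequality to the non-negative forms $\cE_r$, and take the supremum over $\|v\|=1$. We obtain
\begin{align*}
\|z\varphi(t)\|\le{}&ze^{-z(t-s)}\|\varphi(s)\|+c\Big(z\int_s^te^{-z(t-r)}\cE_r[X(r)]\,dr\Big)^{1/2}\\
&+z\int_s^te^{-z(t-r)}\|u(r)+G(z)^*y(r)\|\,dr .
\end{align*}
The $L^2(s,T)$ norms of the three terms are at most $z^{1/2}\|\varphi(s)\|$, $cJ_s(u,X_0)^{1/2}$ and $\|u\|+M\|y\|$, respectively; for the second we used \eqref{e:energy}. In view of \eqref{e:ext-bound}, this proves \eqref{e:uniform}.
\end{proof}

Since $I\le R_z^Q\le cI$, the limit in \eqref{e:squares} vanishes exactly when $n_z^Q\to0$ in $L^2$, that is, when \eqref{e:feedback} holds. Taking $Q=P$ proves S3.

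\subsection{Uniqueness}
Statement S5(a) is part of Lemma~\ref{l:max}. If \eqref{e:feedback} has a solution $u$, then \eqref{e:squares} gives
\[
(Q(s)X_0,X_0)=J_s(u,X_0)\ge(P(s)X_0,X_0).
\]
Together with S5(a) and S3, this proves S5(b). It remains to prove S5(c). Since $G$ is bounded, we may assume $\delta<1/2$ in \eqref{e:decay}.

\smallskip
\textbf{1. Inputs of short duration.} Let $v\in L^2$ be supported in an interval $K\subset[0,T]$ of length $h$. On a line $\re\lambda=a>\omega$ we have $\|\mathfrak Lv(\lambda)\|^2\le h\|v\|^2$. Use this bound where $|\operatorname{Im}\lambda|\le1/h$, and use $\|G(\lambda)\|\le ch^\delta$ elsewhere. Plancherel's theorem and \eqref{e:decay} give $\|Fv\|_\omega\le ch^\delta\|v\|$.

Consider the Bochner integral $\phi=\int_K(\Psi D_zv(t))(\cdot-t)\,dt$ in $L^2_\omega$, where the shifted functions are extended by zero. By \eqref{e:PsiD}, $\phi'=z\phi+G(z)v-Fv$. Since $\phi\in L^2_\omega$ and $z>\omega$,
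\[
\phi(\sigma)=\int_0^\infty e^{-zr}(Fv)(\sigma+r)\,dr\qquad\text{for }\sigma>\sup K .
\]
Minkowski's inequality now yields
\begin{equation}\label{e:short}
\Big\|\int_Kz\Psi_tD_zv(t)\,dt\Big\|_{L^2(\sup K,T;Y)}\le c|K|^\delta\|v\|_{L^2(K;U)} .
\end{equation}

\smallskip
\textbf{2. The difference $P-Q$ along an optimal trajectory.} For $a\le b$ define a form on $\cF_a\times L^2(a,T;U)$ by
\[
\rho^Q_{a,b}[(f,u)]=\int_a^b\big(\|u\|^2+\|f+Fu\|^2\big)\,dt+\fq_b[f_b]-\fq_a[f],
\]
where $f_b$ is given by \eqref{e:free} with initial time $a$. This form is non-negative, by \eqref{e:energy} and density. Since $\fq_b$ has norm at most one, $\rho^Q_{a,b}[(f,0)]\le\|f\|^2$. Define $\fp_t$ and $\rho^P_{a,b}$ in the same way from $P$.

Fix $s$ and $X_0$. Let $\hat u$ be the optimal control and $\hat f_t$ its free responses. Put
\[
\mu(t)=(\fp_t-\fq_t)[\hat f_t],\qquad\ell_t(f)=(\fp_t-\fq_t)[f,\hat f_t]\quad(f\in\cF_t).
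\]
The function $\mu$ is non-negative. It is continuous, being a uniform limit of the analogous functions for smooth solutions.

The numbers $\rho^P_{a,b}[(\hat f_a,\hat u)]$ are non-negative, additive in the interval, and zero for $[a,b]=[s,T]$. Hence they all vanish, and $\rho^P_{a,b}[\,\cdot\,,(\hat f_a,\hat u)]=0$ by the Cauchy--Schwarz inequality. Subtracting $\rho^P_{a,b}$ from $\rho^Q_{a,b}$ we find
\[
\rho^Q_{a,b}[(\hat f_a,\hat u)]=\mu(a)-\mu(b),\qquad
\rho^Q_{a,b}[(f,0),(\hat f_a,\hat u)]=\ell_a(f)-\ell_b(f),
\]
where $\ell_b$ acts on the restriction of $f$ to $(b,T)$. So $\mu$ is non-increasing, and
\begin{equation}\label{e:increment}
|\ell_a(f)-\ell_b(f)|\le\big(\mu(a)-\mu(b)\big)^{1/2}\|f\|,\qquad f\in\cF_a,\quad s\le a\le b\le T .
\end{equation}

\smallskip
\textbf{3. A dyadic decomposition.} Suppose that $Q=P$ on $[b,T]$, which is true for $b=T$, and let $s<b$. Along the optimal trajectory $n_z^P\to0$, so \eqref{e:squares} implies
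\begin{equation}\label{e:mu}
\mu(s)\le\limsup_{z\to+\infty}\|n_z^P-n_z^Q\|^2_{L^2(s,b;U)} .
\end{equation}
Let $v\in L^2(s,b;U)$ and $g_t=z\Psi_tD_zv(t)$. By \eqref{e:extension},
\[
\big(v(t),n_z^P(t)-n_z^Q(t)\big)=\ell_t(g_t).
\]
Divide $[s,b)$ into $2^j$ equal half-open intervals, and let $t_j$ be the right endpoint of the one containing $t$. Then $t_0=b$ and $\ell_b=0$. By \eqref{e:increment} and the uniform continuity of $\mu$,
\[
\int_s^b\ell_t(g_t)\,dt=\sum_{j\ge1}\int_s^b(\ell_{t_j}-\ell_{t_{j-1}})(g_t)\,dt .
\]
The $j$-th integrand vanishes unless $t$ lies in the left half $K$ of an interval of generation $j-1$. If $[a_K,b_K)$ is the right half, then $t_j=a_K$ and $t_{j-1}=b_K$ on $K$. By \eqref{e:increment} and \eqref{e:short},
\[
\Big|(\ell_{a_K}-\ell_{b_K})\Big(\int_Kg_t|_{(a_K,T)}\,dt\Big)\Big|\le c\big(\mu(a_K)-\mu(b_K)\big)^{1/2}|K|^\delta\|v\|_{L^2(K;U)} .
\]
Sum over $K$ by the Cauchy--Schwarz inequality, and then over $j$. This gives
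\[
\Big|\int_s^b\ell_t(g_t)\,dt\Big|\le c\sum_{j\ge1}2^{-j\delta}(b-s)^\delta\mu(s)^{1/2}\|v\| .
\]
By duality and \eqref{e:mu}, we conclude that $\mu(s)\le c(b-s)^{2\delta}\mu(s)$, with $c$ independent of $s$, $b$ and $X_0$. Since $\mu(s)=((P(s)-Q(s))X_0,X_0)$, we get $Q(s)=P(s)$ whenever $b-s$ is smaller than a fixed constant. Finitely many repetitions cover $[0,T]$. The proof of Theorem~\ref{t:main} is complete.\qed

\section{Illustrations}\label{s:examples}

\subsection{Parabolic-like evolutions}
Let $e^{tA}$ be analytic, let $\omega\ge0$ exceed its growth bound, and let $0<\gamma<1$. Denote by $\cH_{-\gamma}$ the completion of $\cH$ for the norm $\|(\omega-A)^{-\gamma}\cdot\|$. Take
\begin{equation}\label{e:parabolic}
\cB\eta=B\eta(0)+\int_0^TB_1(r)\eta(-r)\,dr,\qquad\cC(w,\eta)=Cw,
\end{equation}
with $B\in\cL(U,\cH_{-\gamma})$, $C\in\cL(\cH,Y)$ and $B_1\in L^2(0,T;\cL(U,\cH_{-\gamma}))$, extended by zero. The setting of \cite{AB3} is the case $B_1=kB$, because an operator that commutes with the semigroup acts on $\cH_{-\gamma}$ with the same norm.

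\begin{proposition}\label{p:parabolic}
For \eqref{e:parabolic}, Assumptions~\ref{a:main} and \eqref{e:decay} hold, and the optimal pair $(\hat u,\hat w)$ is continuous. As $z\to+\infty$ we have
\[
G(z)\to0,\qquad R_z^P(t)\to I,\qquad zD_z^*P(t)\to\Gamma(t)
\]
in operator norm, uniformly in $t$. The gain $\Gamma(t)$ is bounded in $\cL(\cX,U)$, and is given by $\Gamma(t)X=B^*p+\psi(0)$, where $(p,\psi)=P(t)X$. Thus $\hat u(t)=-\Gamma(t)\hat X(t)$, and for $Q=P$ the right side of \eqref{e:DRE} equals $\|\eta(0)+\Gamma(t)X\|^2$.
\end{proposition}

\begin{proof}
Put $\Lambda(\sigma,r)=\int_0^\sigma e^{(\sigma-\rho)A}B_1(\rho+r)\,d\rho$ and $g(\sigma)=e^{\sigma A}B+\Lambda(\sigma,0)$. The solution starting from $X=(w_0,\eta)$ at time $0$ is
\[
w(\sigma)=e^{\sigma A}w_0+\int_0^T\Lambda(\sigma,r)\eta(-r)\,dr+(g*u)(\sigma).
\]
We have $\|e^{\sigma A}\|_{\cL(\cH_{-\gamma},\cH)}\le c\sigma^{-\gamma}e^{\omega_1\sigma}$ for some $\omega_1<\omega$. The forcing term $\int_0^TB_1(\rho+r)\eta(-r)\,dr$ is bounded by $c\|\eta\|$ in $\cH_{-\gamma}$ and vanishes for $\rho>T$. Young's inequality therefore gives $e^{-\omega\cdot}\|g\|\in L^q(0,\infty)$ for $1\le q<1/\gamma$. It also gives A3, and shows that $\Psi$ maps $\cX$ boundedly into $C([0,T];Y)$. The trajectory depends continuously on the data in $L^2(0,T;\cX)$, so \eqref{e:extension} agrees almost everywhere with the literal expression. The resolvent estimate for analytic semigroups gives \eqref{e:decay} with $\delta=1-\gamma$.

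On $(0,\tau)$ the optimality condition reads $\hat u=-F_\tau^*\hat y$, so $\hat y=\Psi X-F_\tau F_\tau^*\hat y$. By Young's inequality, a fixed power of $F_\tau F_\tau^*$ maps $L^2$ into $C([0,\tau];Y)$, with norm bounded in $\tau$. Iterating the equation shows that $\hat y$ is continuous and $\|\hat y\|_\infty\le c\|X\|$. Hence $\hat u$ and $\hat w$ are continuous.

Lemma~\ref{l:output}(iii) gives $(\Psi D_zv)(\sigma)=\int_0^\infty e^{-zr}Cg(\sigma+r)v\,dr$. So $z\Psi D_z\to Cg$ in $L^1(0,T;\cL(U,Y))$. With $\tau=T-t$, formula \eqref{e:P} reads $(P(t)X,X_1)=\int_0^\tau(\hat y,\Psi X_1)\,d\sigma$. It follows that
\[
zD_z^*P(t)X\to\int_0^\tau g(\sigma)^*C^*\hat y(\sigma)\,d\sigma=:\Gamma(t)X,
\]
uniformly in $t$ and in $\|X\|\le1$. The same formula shows that
\[
p=\int_0^\tau e^{\sigma A^*}C^*\hat y(\sigma)\,d\sigma,\qquad
\psi(-r)=\int_0^\tau\Lambda(\sigma,r)^*C^*\hat y(\sigma)\,d\sigma .
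\]
Here $p$ lies in the dual of $\cH_{-\gamma}$, $\psi$ is continuous, and $\Gamma(t)X=B^*p+\psi(0)$. Finally $\|D_z\|_{\cL(U,\cX)}\to0$, whence $R_z^P\to I$.
\end{proof}

To compare with \cite{AB3}, write $P(t)$ as a $2\times2$ operator matrix and label the history by absolute time. On histories of length $t$, the entries are the operator $P_0$ and the integral operators with kernels $P_1$, $P_1^*$, $P_2$ of that paper. Then $\hat u=-\Gamma\hat X$ is their feedback formula, and the blocks of \eqref{e:DRE} are their three equations, integrated against histories.

The proof of $Q\le P$ uses only $\cE^Q_t\ge0$. So in the present case $R_z^Q\to I$ for every solution of \eqref{e:DRE}, with or without the weight. Therefore S5(c) also gives uniqueness for the equation without the weight.

\subsection{The heat equation with Dirichlet control}
For \eqref{e:heat} we take $\cH=Y=L^2(\Omega)$, $U=L^2(\partial\Omega)$, the Dirichlet Laplacian $A$, the operator $B$ defined by $B^*=-\partial_\nu$, and $\cC(w,\eta)=w$. The boundary datum is $\fm\theta_t$, where $\fm\in\cL(H^1(\R_-;U),U)$. Thus $\cB=B\fm$. We call $m(\lambda)v=\fm(e^{\lambda\cdot}v)$ the symbol of $\fm$.

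Finite measures, and in particular point delays, have bounded symbols in $\re\lambda>0$. For $0<\alpha<1/2$, the boundary datum $u+\partial_t^\alpha u$ corresponds to
\[
\fm\eta=\eta(0)+c_\alpha\int_0^\infty\frac{\eta(0)-\eta(-r)}{r^{1+\alpha}}\,dr,\qquad m(\lambda)=1+\lambda^\alpha ,
\]
with a suitable $c_\alpha>0$. This operator is bounded on $H^1$, since $\|\eta(0)-\eta(-r)\|\le c\min(1,r^{1/2})\|\eta\|_{H^1}$.

\begin{proposition}\label{p:heat}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\|m(\lambda)\|\le c(1+|\lambda|)^\alpha$ for $\re\lambda>0$, with $0\le\alpha\le1/4$. Then Assumptions~\ref{a:main} hold with $\omega=0$. If $\alpha<1/4$, then \eqref{e:decay} holds too.
\item[(ii)] If $m(\lambda)=1+\lambda^\alpha$ with $1/4<\alpha<1/2$, then for no $T>0$ do the classical solutions satisfy $\|y\|_{L^2(0,T)}\le c(\|X(0)\|+\|u\|_{L^2(0,T)})$.
\item[(iii)] If $m(\lambda)=1+\lambda^{1/4}$ and $\Omega=(0,1)$, then $P$ does not satisfy \eqref{e:DRE} with the weight $R_z^P$ replaced by $I$.
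\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $E_j$ be the spectral projection of $-A$ for $[2^j,2^{j+1})$, which vanishes for $j$ below some $j_0$. The trace inequality $\|\partial_\nu\phi\|_U^2\le c\|\phi\|_{H^1}\|\phi\|_{H^2}$ and elliptic regularity give $\|E_jB\|\le c\,2^{3j/4}$. For $0\le\beta<3/4$ and $\re\lambda>0$ it follows that
\[
\|(-A)^{-\beta}(\lambda-A)^{-1}B\|\le c\sum_{j\ge j_0}\frac{2^{j(3/4-\beta)}}{|\lambda|+2^j}\le c(1+|\lambda|)^{-1/4-\beta}.
\]
The case $\beta=0$ gives the claim about \eqref{e:decay}.

Let $w^\theta(t)$, $t\in\R$, be the integral in \eqref{e:smooth}. Its bilateral Laplace transform is $(\lambda-A)^{-1}Bm(\lambda)\mathfrak L\theta(\lambda)$. Plancherel's theorem, with $\beta=0$ and $\beta=2/3$ and with $\re\lambda\downarrow0$, gives
\[
\|w^\theta\|_{L^2(\R;\cH)}+\|(-A)^{-2/3}w^\theta\|_{H^{2/3}(\R;\cH)}\le c\|\theta\|_{L^2(\R;U)} .
\]
For a scalar function $\phi$, splitting the Fourier integral at the frequency $\kappa>0$ gives
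\[
\kappa^{-1}|\phi(0)|^2\le c\big(\|\phi\|_{L^2}^2+\kappa^{-4/3}\|\phi\|_{H^{2/3}}^2\big).
\]
Apply this to each eigenfunction coefficient of $w^\theta$, with $\kappa$ the corresponding eigenvalue of $-A$, and sum. We obtain
\[
\int_0^\infty\|e^{tA}w^\theta(0)\|^2\,dt=\tfrac12\|(-A)^{-1/2}w^\theta(0)\|^2\le c\|\theta\|_{L^2}^2 .
\]
Since $w(t)=w^\theta(t)+e^{tA}(w(0)-w^\theta(0))$, assumption A3 follows.

(ii) Let $\varrho$ be the distance to $\partial\Omega$, and let $\chi\in C_c^\infty([0,1))$ with $\chi(0)=1$. For large $z$ the function $\phi=\varrho\,\chi(\sqrt z\,\varrho)$ lies in $D(A)$, with $B^*\phi=1$ and $\|(z-A)\phi\|\le cz^{1/4}$. The identity
\[
\big((z-A)^{-1}B1,(z-A)\phi\big)=|\partial\Omega|
\]
gives $\|G(z)1\|\ge c'z^{\alpha-1/4}$ with $c'>0$. Consider the classical solution $X(t)=e^{z(t-T)}D_z1$. Its initial state is exponentially small in $z$, its control has norm comparable to $z^{-1/2}$, and $\|y\|/\|u\|\to\infty$.

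(iii) Here $U=\mathbb C^2$, and
\[
\big((z-A)^{-1}Bv\big)(x)=\frac{v_0\sinh(\sqrt z(1-x))+v_1\sinh(\sqrt z\,x)}{\sinh\sqrt z}.
\]
Hence $G(z)^*G(z)\to\frac12I$, and $R_z^P\ge\frac43I$ for large $z$. By S4,
\[
\liminf_{z\to+\infty}\int_0^T\|N_z^P(t)X\|^2\,dt\ge\frac43\int_0^T\cE_t^P[X]\,dt,\qquad X\in\cD .
\]
The equation without weight would thus force $\cE_t^P=0$ almost everywhere. By \eqref{e:energy} this would give $J_0(u,0)=0$ for all $u$, which is absurd.
\end{proof}

\subsection{Well-posed linear systems with delays}
Consider a well-posed linear system in the sense of \cite{S05}, with generator $A$ and control operator $B$. We use two standard facts from that book. The output of a classical solution with input $v$ is $y=C\&D(w,v)$, where the operator $C\&D$ is bounded on $\{(w,v)\in\cH\times U:Aw+Bv\in\cH\}$ with the graph norm. Moreover $\|y\|_\omega\le c(\|w(0)\|+\|v\|_\omega)$ for every $\omega$ above the growth bound.

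Let $\fm\eta=\int\eta(-r)\,d\nu(r)$, where $\nu$ is a finite complex measure on $[0,\infty)$. Set $\cB=B\fm$ and $\cC(w,\eta)=C\&D(w,\fm\eta)$. For $\omega\ge0$, the input $v(t)=\fm\theta_t$ satisfies $\|v\|_\omega\le\|\nu\|(\|\eta\|+\|u\|_\omega)$. So Assumptions~\ref{a:main} hold and Theorem~\ref{t:main} applies.

If $\nu$ is the unit mass at $0$, then $P(t)$ acts only on the component $w$, and $D_z$ can be replaced by $(z-A)^{-1}B$ in the terms of \eqref{e:RN} that contain $P$. This gives a differential Riccati equation and an optimal feedback law, on a finite horizon and for the cost \eqref{e:cost}, for every well-posed linear system on separable Hilbert spaces.

\appendix
\section{Two instrumental lemmas}

\begin{lemma}\label{l:weak}
Let $E,Z$ be separable Hilbert spaces, and let $S\colon(0,T)\to\cL(Z)$ be bounded, strongly measurable and non-negative. Let $\Phi_z(\tau)\in\cL(E,Z)$ be bounded uniformly in $z$ and $\tau$, and suppose that $\Phi_z'=zS\Phi_z$ in strong integral form. Then $\Phi_z^*S\phi\to0$ in $L^2(0,T;E)$ as $z\to+\infty$, for every $\phi\in L^2(0,T;Z)$.
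\end{lemma}

\begin{proof}
Regard $S$ and $\Xi_z=\Phi_z\Phi_z^*$ as multiplication operators on $L^2(0,T;Z)$. Taking adjoints in the integral equation gives $(\Phi_z^*)'=z\Phi_z^*S$; by separability this also holds in strong integral form. For $\phi\in C_c^1((0,T);Z)$, integrating the derivative of $\|\Phi_z^*\phi\|^2$ gives
\[
z\re(\Xi_zS\phi,\phi)+\re(\Xi_z\phi',\phi)=0 .
\]
Every sequence $z\to+\infty$ has a subsequence along which $\Xi_z$ converges in the weak operator topology, say to $\Xi$. Dividing the identity by $z$ and passing to the limit, we get $\Xi S+S\Xi=0$. So $\Xi$ commutes with $S^2$, and hence with its non-negative square root $S$. Therefore $\Xi S=0$. Along the subsequence, $\|\Phi_z^*S\phi\|^2=(\Xi_zS\phi,S\phi)\to0$ for every $\phi\in L^2$, which proves the lemma.
\end{proof}

\begin{lemma}\label{l:forms}
Let $\mathfrak a_t$, $t\in[0,T]$, be bounded Hermitian forms on a separable Hilbert space $E$, and suppose that $t\mapsto\mathfrak a_t[x]$ is Lipschitz for each $x$. Then, for $t$ outside one null set, the derivative $\dot{\mathfrak a}_t[x,x_1]$ exists for all $x,x_1$, and these forms are uniformly bounded. For $C^1$ curves $x(\cdot)$ and $x_1(\cdot)$, the function $\mathfrak a_t[x(t),x_1(t)]$ is Lipschitz and obeys the product rule almost everywhere.
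\end{lemma}

\begin{proof}
By polarization and the uniform boundedness principle, the difference quotients $(\mathfrak a_t-\mathfrak a_r)/(t-r)$ are uniformly bounded forms. Outside one null set they converge, as $r\to t$, on all pairs from a countable dense subset of $E$. Hence they converge on all pairs. The last claim follows by splitting the difference quotient and using the same bound.
\end{proof}

\end{document}
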